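# Testing Credibility of Surveys with Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey is credible for linear regression if the model fitted on it is close to the model of the population. Basu et al. (2024) test this with independent validation samples. They leave open whether conditional samples, which make many testing problems exponentially easier, can be of use. We show that, when the noise is only assumed to be homoscedastic and uncorrelated with the covariates, they are essentially useless.

For $\ell_1$-bounded regression on $d$ well-conditioned covariates at distance $\epsilon$, a tester that adaptively conditions on arbitrary sets needs $\Omega(\epsilon^{-4}\log(1+\epsilon^2\sqrt d))$ queries. Independent samples already achieve this rate. The bound holds for all $d$ outside a polylogarithmic window around $\epsilon^{-4}$, inside which we lose a factor of at most $\sqrt{\log(1/\epsilon)}$. For a larger $\ell_1$ radius, testing credibility takes exponentially more conditional samples than testing equality of the two distributions.

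If the noise has conditional mean zero, conditioning does help, and we determine by how much. On uniform binary covariates, access to strata of mass at least $e^{-k}$ replaces $d$ by $d/k$ in the rate. In high dimension, the same holds for unknown covariate distributions.

## 1 Introduction

Large surveys are often biased by the way they are collected, so a small and carefully drawn validation sample is used to decide whether to trust them. Basu et al. (2024) formalized a task-specific version of this check: does regression on the survey give nearly the same model as regression on the population? Their tester, `SurVerify`, compares the validation loss of the survey's model with a noise level estimated from the survey. Its sample size is independent of the dimension, and a sequel makes the guarantee two-sided (Basu et al., 2025). The comparison presupposes that the survey and the population have the same noise level.

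A validation study need not recruit at random. It can draw each respondent from a stratum chosen in the light of earlier answers. This is the conditional sampling model (Chakraborty et al., 2013; Canonne et al., 2015), in which identity to a known distribution can be tested with a number of queries independent of the domain size. Basu et al. (2024, Appendix A.1) point to this model and observe that its role for surveys is unclear. We therefore ask:

> *How many validation samples can be saved by drawing them from adaptively chosen strata?*

### 1.1 Problem Formulation

Let $\mathcal D^*$ be the population distribution of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, and let $\mathcal F_R=\{\langle\theta,\cdot\rangle:\|\theta\|_1\le R\}$. Let $f_S$ and $f^*$ minimize the square loss in $\mathcal F_R$ over the survey $S$ and over $\mathcal D^*$, respectively. Their distance is
$$\mathrm{dist}(f_S,f^*)=\sqrt{\mathbb E_{\mathcal D^*}(f_S(\mathbf x)-f^*(\mathbf x))^2}.$$

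**Definition 1 (Credibility Tester).** An $\epsilon$-tester receives $S$ and oracle access to $\mathcal D^*$. With probability at least $2/3$, it outputs ACCEPT if $\mathrm{dist}(f_S,f^*)=0$ and REJECT if $\mathrm{dist}(f_S,f^*)\ge\epsilon$.

Lower bounds for this problem also apply to testers that must accept all $\kappa$-close surveys for some $\kappa<\epsilon$.

**Definition 2 (Conditional Samples).** Given a set $A$ of pairs $(\mathbf x,y)$, the oracle $\mathrm{COND}$ returns a fresh sample from $\mathcal D^*(\cdot\mid A)$, or $\bot$ if $\mathcal D^*(A)=0$. The oracle $\mathrm{COND}_k$ also returns $\bot$ on an arbitrary fixed family of sets of mass less than $e^{-k}$. A tester must be correct for every such family.

Queries may be adaptive and may involve the response.

### 1.2 Our Contributions

We use the two assumptions of Basu et al. (2024), with the bounds normalized to one.

**Assumption 1 (Linear Regression Model).** We have $y=\langle\theta^*,\mathbf x\rangle+\eta$, where $\|\theta^*\|_1\le R$, $\mathbb E\eta=0$, $\mathbb E[\eta\mathbf x]=0$, and $\mathrm{Var}[\eta\mid\mathbf x]$ is constant.

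**Assumption 2 (Bounded Variables).** We have $|y|\le1$ and $\|\mathbf x\|_\infty\le1$.

These hold throughout. In Section 4 we also consider a stronger condition.

**Assumption 3 (Mean Independence).** We have $\mathbb E[\eta\mid\mathbf x]=0$.

A population is *regular* if $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top$ has all eigenvalues in $[1/2,2]$. Unless stated otherwise, $R=1$ and the noise level $\mathbb E\eta^2$ is unknown. Define
$$\Phi_R(D,\epsilon)=\frac{R^2}{\epsilon^4}\log\Big(1+\frac{\epsilon^2\sqrt D}{R^2}\Big),\qquad\Phi=\Phi_1.$$
Thus $\Phi(D,\epsilon)\asymp\sqrt D/\epsilon^2$ for $D\le\epsilon^{-4}$, and $\Phi(D,\epsilon)\asymp\epsilon^{-4}\log D$ for $D\ge\epsilon^{-5}$.

**1. Conditioning Does Not Help.** Outside a narrow window of dimensions, testing regular populations takes $\Theta(\Phi(d,\epsilon))$ queries to $\mathrm{COND}$, the same as with independent samples (Theorem 4). If the noise level is known, the $O(\epsilon^{-4})$ samples of the two-sided `SurVerify` are optimal in high dimension, even against $\mathrm{COND}$ (Theorem 5).

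**2. Credibility Can Be Harder than Equivalence.** For constant $\epsilon$ and $R=d^{1/4}$, testing credibility takes $\Omega(\sqrt{d/\log d})$ conditional samples (Theorem 5). Testing equality of two distributions on the same domain takes $\tilde O(\log d)$.

**3. The Exact Value of Rare Strata.** Under Assumption 3, the query complexity with $\mathrm{COND}_k$ is $\Theta(\Phi(d/k,\epsilon))$. This holds for all $1\le k\le d$ on uniform binary covariates, and over arbitrary unknown covariate distributions when $d/k\ge\epsilon^{-5}$ (Theorems 7–9).

Appendix A discusses related work and the origin of the tools we use. Full proofs are in Appendices B–D.

## 2 Notations and Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $0<\epsilon\le1/50$ and $R\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $U$ for the uniform distribution on $\{\pm1\}^d$, and $t$ for the worst-case number of queries of a tester. All lower bounds hold for any fixed survey with $f_S=0$.

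### 2.1 A Prior on Regression Models

Set
$$s=\min\{d,\lfloor(R/(50\epsilon))^2\rfloor\},\qquad a=10\epsilon/\sqrt s,\qquad B=\lfloor d/s\rfloor\ge d/(2s).$$
Fix $s$ disjoint blocks of $B$ coordinates. Under the prior $\pi$, the blocks of $\theta$ are independent. Each is zero with probability $1/20$, and otherwise equals $\pm a\mathbf e_j$ with a uniform sign and a uniform $j$ in the block. The remaining coordinates are zero.

We always have $\|\theta\|_1\le R/5$ and $\|\theta\|\le10\epsilon$. By Markov's inequality, $\|\theta\|\ge7\epsilon$ with probability at least $9/10$.

A procedure *detects* $\pi$ if its acceptance probabilities under $\theta=0$ and $\theta\sim\pi$ differ by at least $1/10$. Our populations will have distance zero when $\theta=0$, and distance at least $\epsilon$ when $\|\theta\|\ge7\epsilon$. The acceptance probabilities of a tester then differ by at least $\frac23-\frac25>\frac14$. Hence any simulation of the tester that errs with probability at most $1/20$ on each side detects $\pi$.

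### 2.2 Interviews of Bounded Depth

Write $\theta\circ\mathbf x=(\theta_jx_j)_j$. A *response family* is a collection of distributions
$$p_\theta(y\mid\mathbf x)=\tfrac13\big(1+u(\theta\circ\mathbf x,y)\big),\qquad y\in\{-1,0,1\},$$
such that, for all $y$ and all $\theta,\mathbf z,\mathbf z'$ in the support of $\pi$,
$$|u(\mathbf z,y)|\le\tfrac12,\qquad\mathbb E_{\mathbf x\sim U}\,u(\theta\circ\mathbf x,y)=0,\qquad|u(\mathbf z,y)-u(\mathbf z',y)|\le3\|\mathbf z-\mathbf z'\|_1.\tag{1}$$
In particular, $p_0(\cdot\mid\mathbf x)$ is uniform.

An experimenter conducts $n$ *interviews*. In the $\ell$-th, it chooses $\mathbf x_\ell\in\{\pm1\}^d$ and observes $y_\ell\sim p_\theta(\cdot\mid\mathbf x_\ell)$. Its choice may use the history $H_{\ell-1}$ and private randomness independent of $\theta$. The conditional law $q_\ell(\cdot\mid H_{\ell-1})$ of $\mathbf x_\ell$ does not depend on $\theta$. The experimenter has *depth* $k$ if every history satisfies
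$$\prod_{\ell=1}^n q_\ell(\mathbf x_\ell\mid H_{\ell-1})\le(e^k2^{-d})^n.$$

**Lemma 3 (Depth Divides the Dimension).** *For any response family, an experimenter of depth $k\ge1$ that detects $\pi$ needs $n\ge c\,\Phi_R(d/k,\epsilon)$ interviews.*

*Proof Sketch.* Every covariate has modulus one, so no design can speed up learning about a single coefficient. This bounds the influence of each covariate on the posterior prediction of $y$. The prediction is therefore concentrated under $U$, and depth $k$ can inflate its mean square by a factor of only $O(k)$.

## 3 Lower Bounds for Unrestricted Conditional Samples

Our main result is the following.

**Theorem 4 (Conditioning Does Not Help).** *Let $L=\log(1/\epsilon)$. Consider $\epsilon$-testers for regular populations.*

1. *If $\epsilon^4d\le c/L^2$ or $\epsilon^4d\ge L^2$, every tester makes $\Omega(\Phi(d,\epsilon))$ queries to $\mathrm{COND}$.*
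2. *For the remaining $d$, every tester makes $\Omega(\Phi(d,\epsilon)/\sqrt L)$ queries to $\mathrm{COND}$.*
3. *For every $d$, $O(\Phi(d,\epsilon))$ independent samples suffice.*

**High-level Overview.** A tester can profit from conditioning in two ways. It can sample repeatedly at one covariate vector, or it can move to extreme covariate vectors where a suspected discrepancy is amplified. We use one construction for high dimension and another for low dimension.

The first is a finite population of polynomially many individuals, each with a fixed response. Repeated sampling reveals nothing new, and very extreme strata are empty.

**Theorem 5 (Finite Populations).** *Let $R\ge1$ and $D=d/\log(d/\epsilon)$. Consider $\epsilon$-testers for populations on $\{\pm1\}^d\times\{-1,0,1\}$ with $\Sigma=\mathbb I_d$.*

1. *Every tester makes $\Omega(\Phi_R(D,\epsilon))$ queries to $\mathrm{COND}$.*
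2. *A tester that is told $\mathbb E\eta^2$ still makes $\Omega(\min\{\Phi_R(D,\epsilon),\epsilon^{-4}\})$ queries.*

This construction leaves moderately extreme strata available, so it loses a logarithm in low dimension. The second construction removes the loss. We add to the conditional mean a random function orthogonal to all linear functions. It leaves $f^*$ unchanged, but it can imitate any linear function on any small constant fraction of the covariate vectors. Concentrating the samples on such a fraction is then of no use.

**Theorem 6 (Masked Populations).** *Every $\epsilon$-tester for regular populations makes at least $c\,\Phi(d,\epsilon)-Cd\log d$ queries to $\mathrm{COND}$.*

**Remark 1 (Optimality of `SurVerify`).** The population loss of $f_S$ is $\mathrm{dist}(f_S,f^*)^2+\mathbb E\eta^2$. If the survey reveals $\mathbb E\eta^2$, then $O(\epsilon^{-4})$ independent samples suffice, as in Basu et al. (2025). Part 2 of Theorem 5 shows that conditioning cannot improve this when $d\ge\epsilon^{-5}$.

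Knowing only $\mathrm{Var}[\eta\mid\mathbf x]$ is not enough for a dimension-free tester. In each construction of this section, that constant is the same under both hypotheses.

**Remark 2 (Credibility versus Equivalence).** At constant total variation distance, equality of two unknown distributions on $M$ points can be tested with $\tilde O(\log\log M)$ conditional samples (Falahatgar et al., 2015). On our domain this is $\tilde O(\log d)$. For constant $\epsilon$ and $R=d^{1/4}$, Theorem 5 gives $\Omega(\sqrt{d/\log d})$. The task-specific test is harder because it must accept populations that differ from the survey but have the same regression model.

## 4 `StratVerify`: Testing with Strata of Bounded Rarity

Under Assumption 3, both constructions are excluded and conditioning becomes useful. The gain depends on how rare a stratum one can reach.

**Theorem 7 (Lower Bound for $\mathrm{COND}_k$).** *Let $1\le k\le d$. Every $\epsilon$-tester makes $\Omega(\Phi(d/k,\epsilon))$ queries to $\mathrm{COND}_k$, even if $\mathbf x\sim U$ and Assumption 3 holds.*

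The tester `StratVerify` matches this bound. Let $r=(y-f_S(\mathbf x))/2\in[-1,1]$ and $\mathbf b=\mathbb E[r\mathbf x]$. The first phase finds a vector $\mathbf w$ that correlates with $\mathbf b$. The second estimates $\langle\mathbf b,\mathbf w\rangle$.

> **Algorithm 1: `StratVerify`$(S,\epsilon,k)$**
>
> 1. Set $n=\lceil C\,\Phi(d/k,\epsilon)\rceil$, $\lambda=\epsilon^2/32$ and $h=\epsilon^2\sqrt n/12000$.
> 2. Draw $n$ independent samples. For each, round the coordinates of $r\mathbf x$ independently and without bias to $\pm1$. Let $\hat{\mathbf b}$ be the average of the rounded vectors.
> 3. Set $w_j=\psi(\hat b_j)/(4h)$, where $\psi(z)=\mathrm{sign}(z)\min\{(|z|-\lambda)_+,h\}$.
> 4. If $\|\mathbf w\|^2>k/8$, output REJECT.
> 5. Obtain $n$ independent estimates of $\langle\mathbf b,\mathbf w\rangle$, each unbiased with variance at most one.
> 6. Output REJECT if their average exceeds $5/\sqrt n$, and ACCEPT otherwise.

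For $k=1$, Line 5 can use $r\langle\mathbf w,\mathbf x\rangle$ on an independent sample. On uniform covariates, it uses $r$ on a sample from a random stratum in which $\mathbf x$ has mean $\mathbf w$ on average. The stratum is defined by at most $k$ explicit yes/no questions.

**Theorem 8 (Correctness of `StratVerify`).** *`StratVerify` is an $\epsilon$-tester in each of the following settings.*

1. *For regular populations, with $k=1$, it uses $O(\Phi(d,\epsilon))$ independent samples.*
2. *If $\mathbf x\sim U$ and Assumption 3 holds, it uses $O(\Phi(d/k,\epsilon))$ queries to $\mathrm{COND}_k$, for any integer $1\le k\le d$.*

In high dimension, no knowledge of the covariate distribution is needed.

**Theorem 9 (Arbitrary Covariates).** *Under Assumption 3, for any integer $1\le k\le d$, there is an $\epsilon$-tester making $O(\epsilon^{-4}\log(d/(k\epsilon)))$ queries to $\mathrm{COND}_k$. This matches Theorem 7 when $d/k\ge\epsilon^{-5}$.*

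**Remark 3 (Cost of a Dimension-Free Test).** For fixed $\epsilon$, the complexity under Assumption 3 is $\Theta(\log(2d/k))$. A dimension-free tester that does not know the noise level therefore exists exactly when strata of mass $e^{-\Omega(d)}$ can be sampled.

## 5 Conclusion

With uncorrelated noise, conditional samples are essentially no better than independent samples for testing credibility. With mean-independent noise, strata of mass $e^{-k}$ divide the effective dimension by $k$.

Two cases remain open. Our lower bound may be loose by a factor of $\sqrt{\log(1/\epsilon)}$ when $d$ is within a polylogarithmic factor of $\epsilon^{-4}$. We also do not know whether $\Phi(d/k,\epsilon)$ is achievable for arbitrary covariate distributions when $d/k<\epsilon^{-5}$.

# Appendix

## A Related Work

### A.1 Testing with Conditional Samples

With $\mathrm{COND}$, the cost of identity testing is independent of the domain size (Canonne et al., 2015). The cost of equivalence testing is doubly logarithmic in it, up to lower-order factors (Falahatgar et al., 2015; Chakraborty et al., 2023).

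Chakraborty et al. (2013) construct hard properties by encoding strings as distributions and simulating each conditional sample with a constant expected number of bit queries. We borrow this simulation idea.

For subcube conditioning, lower bounds of order $\sqrt d/\epsilon^2$ come from product distributions (see Canonne et al., 2021). Those instances are easy for $\mathrm{COND}$, since their null hypothesis is a single known distribution. We know of no earlier dimension-dependent lower bound against $\mathrm{COND}$ for testing a regression model.

### A.2 Detecting a Signal in Regression

With independent Gaussian covariates, the squared detection radius for $s$-sparse signals is of order $(s/n)\log(1+\sqrt d/s)$ in the regimes studied by Ingster et al. (2010) and Carpentier et al. (2018). The function $\Phi$ is the corresponding sample size at $s\asymp\epsilon^{-2}$. Its form for independent samples is thus expected. Our contribution is that it survives conditioning.

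Arias-Castro (2012) and Castro (2014) study adaptive measurements constrained by a norm or a budget rather than by a population. The closest precursor of Lemma 3 is the active testing model of Balcan et al. (2012), where labels are requested from a polynomial-size pool. They prove lower bounds of $\Omega(\log d)$ for dictators and $\tilde\Omega(d^{1/3})$ for Gaussian halfspaces. Lemma 3 treats noisy regression and gives the joint dependence on $d$, $k$ and $\epsilon$.

### A.3 Tools

The weights in Theorem 5 are calibration weights (Deville and Särndal, 1992). The subspace in Theorem 6 is of the kind introduced by Kashin (1977). The strata in Theorem 8 use the Riesz product of Salem and Zygmund (1947). Theorem 9 uses Levin's work investment strategy (see Goldreich, 2017).

## B Proofs of Section 2: Interviews of Bounded Depth

We first record that
$$a^{-2}\log(1+\sqrt D/s)\ge c\,\Phi_R(D,\epsilon)\qquad\text{for }0<D\le d.\tag{2}$$
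If $s=d$, the left side is at least $\sqrt D/(200\epsilon^2)$, while $\Phi_R(D,\epsilon)\le\sqrt D/\epsilon^2$. Otherwise $R^2/(5000\epsilon^2)\le s\le R^2/\epsilon^2$, and (2) follows by substitution. We also use repeatedly that $\log(1+cz)\ge c\log(1+z)$ for $c\le1$.

### B.1 Proof of Lemma 3

The likelihood ratio of the experimenter's whole view is a function of $H_n$. So the laws $\mathbb P_\pi$ and $\mathbb P_0$ of $H_n$ have total variation distance at least $1/10$.

Work under $\theta\sim\pi$. For a coordinate $j$ in a block, let $\theta^{(j)}$ be $\theta$ with that block set to zero. Define
$$m_{\ell,j}=\mathbb E[\theta_j\mid H_\ell,\theta^{(j)}],\qquad\bar m_{\ell,j}=\mathbb E\big[|m_{\ell,j}|\;\big|\;H_\ell\big],\qquad V_\ell=\sum_j\bar m_{\ell,j}^2.$$
Each $m_{\ell,j}$ is a martingale for the filtration generated by $(H_\ell,\theta^{(j)})$. By Jensen's inequality, $\bar m_{\ell,j}$ and $V_\ell$ are nonnegative submartingales for the filtration generated by $H_\ell$.

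**Step 1: The potential stays small.** Condition on $\theta^{(j)}=\vartheta$. Let $\Lambda_\pm$ be the likelihood ratio of $H_n$ under $\vartheta\pm a\mathbf e_j$ with respect to $\vartheta$. Let $\bar\Lambda$ be the likelihood ratio averaged over the prior of the block. The block is zero with probability $1/20$, so $\bar\Lambda\ge1/20$. By Bayes' rule,
$$|m_{n,j}|\le\frac a{2B}\cdot\frac{|\Lambda_+-\Lambda_-|}{\bar\Lambda}.$$

By (1), replacing $\vartheta$ with $\vartheta\pm a\mathbf e_j$ changes each response probability by at most $a$, and these probabilities are at least $1/6$. Each interview therefore has $\chi^2$-divergence at most $18a^2$, whatever its covariates. Iterating conditional expectations gives
$$\mathbb E_\vartheta(\Lambda_\pm-1)^2\le G:=e^{18na^2}-1.$$
Consequently, $\mathbb E[m_{n,j}^2\mid\theta^{(j)}=\vartheta]=\mathbb E_\vartheta[\bar\Lambda m_{n,j}^2]\le20a^2G/B^2$. Summing over the $sB$ coordinates,
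$$\mathbb EV_n\le20sa^2G/B\le v:=40s^2a^2G/d.$$

**Step 2: The prediction is concentrated.** Let $\bar u_\ell(\mathbf x,y)=\mathbb E[u(\theta\circ\mathbf x,y)\mid H_\ell]$. If $\theta_j\ne0$, the rest of its block is zero. Hence flipping $x_j$ changes $u(\theta\circ\mathbf x,y)$ by $\theta_j$ times a function of $(\theta^{(j)},\mathbf x,y)$. By (1), this function is bounded by $6$. Conditioning first on $\theta^{(j)}$, we see that flipping $x_j$ changes $\bar u_\ell$ by at most $6\bar m_{\ell,j}$.

For each $y$, the function $\bar u_\ell(\cdot,y)$ has mean zero under $U$. McDiarmid's inequality gives $U(|\bar u_\ell|>z)\le2e^{-2z^2/(36V_\ell)}$. Integrating, $\mathbb E_U\exp(\bar u_\ell^2/(36V_\ell))\le3$. The Donsker–Varadhan inequality now yields, for every distribution $q$,
$$\mathbb E_{\mathbf x\sim q}\,\bar u_\ell(\mathbf x,y)^2\le36V_\ell\big(\mathrm{KL}(q\|U)+\log3\big).\tag{3}$$
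If $V_\ell=0$, then $\bar u_\ell=0$ and (3) is trivial.

**Step 3: Summing over interviews.** Under $\mathbb P_\pi$, the response $y_{\ell+1}$ has conditional law $(1+\bar u_\ell(\mathbf x_{\ell+1},\cdot))/3$. Define $\mathbb P'$ by the same kernels, except that $y_{\ell+1}$ is uniform whenever $V_\ell>20v$.

By Doob's maximal inequality, $\mathrm{TV}(\mathbb P_\pi,\mathbb P')\le1/20$. Hence $\mathrm{TV}(\mathbb P',\mathbb P_0)\ge1/20$. We apply Pinsker's inequality, the chain rule, the bound $\mathrm{KL}\le\chi^2$, and (3):
$$\frac1{200}\le\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le720v\Big(\sum_{\ell=1}^n\mathbb E'\,\mathrm{KL}(q_\ell\|U)+n\log3\Big).$$
The sum equals $\mathbb E'\log\prod_\ell2^dq_\ell(\mathbf x_\ell\mid H_{\ell-1})$, which is at most $nk$. Thus $vnk\ge c$.

Since $na^2\le G$, it follows that $G\ge c\sqrt{d/k}/s$. Hence $n\ge ca^{-2}\log(1+\sqrt{d/k}/s)$, and (2) completes the proof. ∎

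## C Proofs of Section 3: Unrestricted Conditional Samples

For a query $A$, let $A'$ be the set of $\mathbf x\in\{\pm1\}^d$ such that $(\mathbf x,y)\in A$ for some $y\in\{-1,0,1\}$.

**Lemma 10 (Small Reweightings).** *Suppose two populations have the same finite support, and the ratio of their probabilities lies in $[1-\beta,1+\beta]$, where $\beta\le1/2$. Then the acceptance probabilities of a $t$-query $\mathrm{COND}$ tester on them differ by at most $\beta\sqrt{8t}$.*

*Proof.* On any set of positive mass, the conditional laws have ratio within $1\pm4\beta$. Their KL divergence is thus at most $16\beta^2$. Apply the chain rule and Pinsker's inequality. ∎

For $|\mu|\le1/2$, define a distribution on $\{-1,0,1\}$ by
$$Q_\mu(\pm1)=\tfrac12\big(\tfrac12+\mu^2\pm\mu\big),\qquad Q_\mu(0)=\tfrac12-\mu^2.$$
It has mean $\mu$ and variance $1/2$, and all its probabilities are at least $1/8$. Take $\mathbf x\sim U$, and compare $y\sim Q_0$ with $y\sim Q_{\epsilon x_1}$. Lemma 10 with $\beta=3\epsilon$ shows that every tester considered in Section 3 has
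$$t\ge c/\epsilon^2.\tag{4}$$

### C.1 Proof of Theorem 5: Finite Populations

We may assume $t\le\sqrt d/\epsilon^2$, and in Part 2 also $t\le c\epsilon^{-4}$ for a small constant $c$. Set $N=\lceil Cd^6t^2\rceil$, so that $\log N=O(\log(d/\epsilon))$. If $2^d<100N^2$, then $D=O(1)$ and (4) suffices. So assume $2^d\ge100N^2$.

**The underlying distribution.** Let $u(\mathbf z,y)=\frac y2\sin(\sum_jz_j)$, which satisfies (1). Let $\mathcal D_\theta$ be the joint law with $\mathbf x\sim U$. It has $\mathbb Ey=0$ and $\mathbb Ey^2=2/3$, and its regression coefficients are
$$\theta^*_j=\mathbb E[yx_j]=\tfrac13\sin\theta_j\prod_{i\ne j}\cos\theta_i.$$
Since $\|\theta\|\le1/5$, we have $0.3|\theta_j|\le|\theta_j^*|\le|\theta_j|/3$. Thus $\|\theta^*\|_1\le R$, and $\|\theta^*\|\ge\epsilon$ whenever $\|\theta\|\ge7\epsilon$.

In Part 1, put $\varrho=1$. In Part 2, put
$$\varrho(\mathbf x,y)=1+\frac{\frac92\|\theta^*\|^2(y^2-\frac23)}{1+u(\theta\circ\mathbf x,y)}.$$
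Then $|\varrho-1|\le72\epsilon^2$. Reweighting $\mathcal D_\theta$ by this $\varrho$ preserves the law of $\mathbf x$ and $\mathbb E[y\mid\mathbf x]$. It raises $\mathbb Ey^2$ to $2/3+\|\theta^*\|^2$.

**The population.** Draw $N$ independent individuals $(\mathbf x_i,y_i)$ from $\mathcal D_\theta$, and let $\hat{\mathbb E}$ denote their empirical mean. Let $\phi$ be the vector of the $M\le5d^2$ functions
$$1,\quad x_j,\quad x_jx_{j'}\ (j<j'),\quad\sqrt{3/2}\,y,\quad\sqrt{3/2}\,yx_j,\quad\sqrt{9/2}\,(y^2-\tfrac23).$$
They are bounded by $\sqrt2$ and orthonormal under $\mathcal D_0$. Since $\mathcal D_\theta\ge\mathcal D_0/2$, we have $\mathbb E\,\phi\phi^\top\succeq\mathbb I/2$.

By Chebyshev's inequality and a union bound over pairs, the following hold with probability at least $0.98$. The $\mathbf x_i$ are distinct, and
$$\|(\hat{\mathbb E}-\mathbb E)\phi\phi^\top\|_F+\|(\hat{\mathbb E}-\mathbb E)[\varrho\phi]\|\le CM/\sqrt N.$$
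On this event $\hat{\mathbb E}\,\phi\phi^\top\succeq\mathbb I/4$. Let $\mathcal D^*$ give individual $i$ the mass $\omega(\mathbf x_i,y_i)/N$, where
$$\omega=\varrho+\phi^\top(\hat{\mathbb E}\,\phi\phi^\top)^{-1}(\mathbb E-\hat{\mathbb E})[\varrho\phi].$$
If the constant in $N$ is large enough, then $|\omega-\varrho|\le CM^{3/2}/\sqrt N\le1/(1000t)$.

By construction, $\hat{\mathbb E}[\omega\phi]=\mathbb E[\varrho\phi]$ exactly. Hence $\mathcal D^*$ is a probability distribution with $\mathbb E\mathbf x=0$, $\mathbb Ey=0$, $\Sigma=\mathbb I_d$ and $\mathbb E[y\mathbf x]=\theta^*$. It satisfies Assumption 1 with $\mathrm{Var}[\eta\mid\mathbf x]=0$, and $\mathrm{dist}(f_S,f^*)=\|\theta^*\|$. In Part 2, it has $\mathbb E\eta^2=2/3$ for every $\theta$.

By Lemma 10, replacing $\mathcal D^*$ with the uniform distribution on the $N$ individuals changes the acceptance probability by at most $0.01$.

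**The simulation.** An experimenter draws $\mathbf x_1,\dots,\mathbf x_N\sim U$ itself. To answer a query $A$, it scans the individuals with $\mathbf x_i\in A'$ in a fresh random order, interviewing those not yet interviewed. It returns the first with $(\mathbf x_i,y_i)\in A$, or $\bot$ if there is none. This is exactly $\mathrm{COND}$ for the uniform distribution on the individuals.

Each new interview ends the current query with probability at least $1/6$. So more than $n=600t$ interviews are needed with probability at most $0.01$. We stop at $n$ interviews, and pad shorter runs with uninterviewed individuals. The total error is at most $0.04$, so the experimenter detects $\pi$.

For a fixed history, $\prod_\ell q_\ell$ is the probability that the experimenter, when fed the responses of that history, selects its covariates. This requires $n$ distinct individuals with these covariates, an event of probability at most $N^n2^{-dn}$. The depth is therefore $\log N$. Lemma 3 gives $600t\ge c\,\Phi_R(d/\log N,\epsilon)=\Omega(\Phi_R(D,\epsilon))$. ∎

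### C.2 Proof of Theorem 6: Masked Populations

We use two published results.

- **Random matrices** (Vershynin, 2012, Theorem 5.39). For an $m\times p$ matrix of independent uniform signs with $m\ge p$, all singular values lie within $\sqrt m\pm(C\sqrt p+z)$ with probability at least $1-2e^{-cz^2}$.
- **Coin simulation** (Nacu and Peres, 2005). Let $I\subset(0,1)$ be a closed interval, and let $f:I\to(0,1)$ be real analytic. From independent tosses of a coin of unknown bias $p\in I$, one can generate exactly a coin of bias $f(p)$. The number of tosses has exponential tails.

The expected number of tosses is bounded uniformly on $I$. Indeed, moving from $p$ to $p'$ multiplies the probability of needing more than $m$ tosses by at most $\max\{p'/p,(1-p')/(1-p)\}^m$, and $I$ is compact.

**Lemma 11 (A Spread-Out Design).** *There are constants $c_0,C_0,d_0$ with the following property. For $d\ge d_0$ and $N=C_0d$, some $\mathbf X\in\{\pm1\}^{N\times d}$ with distinct rows satisfies:*

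1. *$\frac N2\mathbb I_d\preceq\mathbf X^\top\mathbf X\preceq2N\mathbb I_d$.*
2. *Let $W$ be the span of the columns of $\mathbf X$ and the all-ones vector. Then $\|\mathbf g_T\|^2\le\|\mathbf g\|^2/2$ for all $\mathbf g\in W$ and all $T\subseteq[N]$ with $|T|\le c_0N$.*

*Proof.* Take a random $N\times(d+1)$ sign matrix. Apply the singular value bound with $z=\sqrt N/10$ to it and to each of its at most $(e/c_0)^{c_0N}$ submatrices with $\lfloor c_0N\rfloor$ rows.

Choose $c_0$ small, then $C_0$ large, then $d_0$ large. With probability at least $3/4$, the singular values of the full matrix lie in $[0.8\sqrt N,1.2\sqrt N]$, and each submatrix has norm at most $0.5\sqrt N$.

Multiply each row by its last entry. This preserves all these singular values and makes the last column all ones. Let $\mathbf X$ consist of the first $d$ columns. Both claims follow, since $0.25/0.64<1/2$. The rows of $\mathbf X$ are independent and uniform, so they are distinct with probability at least $3/4$. ∎

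Let $\mathbf P$ be the orthogonal projection onto $W^\perp$. For $\theta\in\mathbb R^d$, set
$$\mu=\mathbf X\theta+\alpha\mathbf P\xi,\qquad\xi\sim\mathcal N(0,\mathbb I_N),\qquad\alpha^{-2}=32\log(200N).$$
A *Gaussian observation* of $i\in[N]$ returns $\mu_i$ plus fresh standard normal noise.

**Lemma 12 (Masking).** *If $n$ adaptive Gaussian observations detect $\pi$, then*
$$J:=2N/\alpha^2+4n/c_0\ge c\,\Phi(d,\epsilon).$$

*Proof.* We may fix the private randomness of the strategy. An outcome $\mathbf o\in\mathbb R^n$ then determines the observed indices, which we record in an $n\times N$ selection matrix $\mathbf E$. Integrating over $\xi$ with $\mathbf o$ fixed, the density at $\mathbf o$ equals that of $\mathcal N(\mathbf{EX}\theta,\ \mathbb I+\alpha^2\mathbf{EPE}^\top)$. So the likelihood ratio with respect to $\theta=0$ is
$$\exp\big(\langle\theta,\mathbf z(\mathbf o)\rangle-\tfrac12\theta^\top\mathbf J(\mathbf o)\theta\big),\qquad\mathbf J(\mathbf o)=(\mathbf{EX})^\top(\mathbb I+\alpha^2\mathbf{EPE}^\top)^{-1}\mathbf{EX},$$
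for some vector $\mathbf z(\mathbf o)$.

We claim that $\mathbf J(\mathbf o)\preceq J\,\mathbb I_d$ for every $\mathbf o$. With $\mathbf g=\mathbf X\theta$, the ridge regression identity gives
$$\theta^\top\mathbf J(\mathbf o)\theta=\min_{\mathbf g'\in W^\perp}\big\{\alpha^{-2}\|\mathbf g'\|^2+\|\mathbf E(\mathbf g-\mathbf g')\|^2\big\}.$$
Let $T$ be the set of indices observed more than $n/(c_0N)$ times, so that $|T|\le c_0N$. By Lemma 11, the principal submatrix $\mathbf P_{TT}$ satisfies $\mathbf P_{TT}\succeq\mathbb I/2$.

Extend $\mathbf P_{TT}^{-1}\mathbf g_T$ by zeros, and let $\mathbf g'$ be its image under $\mathbf P$. Then $\mathbf g'_T=\mathbf g_T$ and
$$\|\mathbf g'\|^2=\mathbf g_T^\top\mathbf P_{TT}^{-1}\mathbf g_T\le2\|\mathbf g_T\|^2\le\|\mathbf g\|^2.$$
Since $\mathbf g-\mathbf g'$ vanishes on $T$ and $\mathbf g\perp\mathbf g'$,
$$\theta^\top\mathbf J(\mathbf o)\theta\le\Big(\alpha^{-2}+\frac{2n}{c_0N}\Big)\|\mathbf g\|^2\le J\|\theta\|^2.$$
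This proves the claim.

Now give the strategy one extra observation, distributed as $\mathcal N\big((J\mathbb I_d-\mathbf J(\mathbf o))^{1/2}\theta,\ \mathbb I_d\big)$. The likelihood ratio becomes $\Lambda_\theta=\exp(\langle\theta,\mathbf z'\rangle-J\|\theta\|^2/2)$ for a statistic $\mathbf z'$. It has mean one under $\theta=0$, for every $\theta\in\mathbb R^d$. Since $\Lambda_\theta\Lambda_{\theta'}=e^{J\langle\theta,\theta'\rangle}\Lambda_{\theta+\theta'}$, the mixture over $\pi$ satisfies
$$1+\chi^2=\mathbb E_{\theta,\theta'\sim\pi}\,e^{J\langle\theta,\theta'\rangle}\le\Big(1+\frac{\cosh(Ja^2)-1}B\Big)^s\le\exp\Big(\frac{s^2}d\big(e^{Ja^2}-1\big)^2\Big).$$
Detection forces $\chi^2\ge1/25$. Hence $e^{Ja^2}-1\ge c\sqrt d/s$, and (2) completes the proof. ∎

*Proof of Theorem 6.* For $d<d_0$, use (4). Otherwise take $\mathbf X$ and $\mu$ as above. We have $\|\mathbf X\theta\|_\infty\le1/5$, and $\|\alpha\mathbf P\xi\|_\infty\le1/4$ with probability at least $0.99$. On this event, define $\mathcal D^*$ as follows: pick $i\in[N]$ uniformly, let $\mathbf x$ be row $i$ of $\mathbf X$, and draw $y\sim Q_{\mu_i}$.

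The noise $\eta=y-\langle\theta,\mathbf x\rangle$ has conditional variance $1/2$. Its vector of conditional means lies in $W^\perp$, so $\mathbb E\eta=0$ and $\mathbb E[\eta\mathbf x]=0$. Thus $\mathcal D^*$ is regular and satisfies Assumption 1 with $\theta^*=\theta$. The distance is zero for $\theta=0$, and at least $\|\theta\|/\sqrt2$ in general.

To answer a query $A$, repeatedly pick a uniform row in $A'$ and draw its response, until the pair lies in $A$. Return $\bot$ if $A'$ contains no row. This takes at most $8$ draws in expectation.

Each draw from $Q_{\mu_i}$ can be generated exactly from $O(1)$ Gaussian observations in expectation. The sign of an observation is a coin of bias $p=F(\mu_i)$, where $F$ is the normal distribution function. Both $Q_{\mu_i}(0)$ and $Q_{\mu_i}(1)/(1-Q_{\mu_i}(0))$ are analytic functions of $p$ on $[F(-\frac12),F(\frac12)]$ with values in $(0,1)$. So coin simulation applies.

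Stopping after $n=Ct$ observations adds at most $0.01$ to the error. The resulting strategy detects $\pi$, and Lemma 12 gives $C(d\log d+t)\ge c\,\Phi(d,\epsilon)$. ∎

### C.3 Proof of Theorem 4

Let $z=\epsilon^4d$.

If $z\le c/L^2$, then $\Phi(d,\epsilon)\ge\sqrt d/(2\epsilon^2)$ and $d\log d\le4dL\le4\sqrt{c}\,\sqrt d/\epsilon^2$. For small $c$, Theorem 6 gives the claim.

If $z\ge L^2$, then $\log(d/\epsilon)=\log z+5L\le6\sqrt z$. Theorem 5 gives $t\ge c\epsilon^{-4}\log(1+z^{1/4}/\sqrt6)$, which is $\Omega(\Phi(d,\epsilon))$.

In between, $\log(d/\epsilon)=O(L)$. Part 2 follows from Theorem 5 and the inequality $\Phi(d/K,\epsilon)\ge\Phi(d,\epsilon)/\sqrt K$ for $K\ge1$. Part 3 is Part 1 of Theorem 8. ∎

## D Proofs of Section 4: Strata of Bounded Rarity

### D.1 Proof of Theorem 7

For $\|\mathbf z\|_1\le1/5$ and $\sigma=\sum_jz_j$, set
$$u(\mathbf z,y)=\tfrac32y\sigma+\tfrac92\big(y^2-\tfrac23\big)\big(\sigma^2-\|\mathbf z\|^2\big).$$
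Then $|u|\le\frac3{10}+\frac3{25}<\frac12$ and $|\partial u/\partial z_j|\le\frac32+\frac65<3$. Both terms average to zero over the signs of $\mathbf z$, so (1) holds. Direct computation gives
$$\mathbb E[y\mid\mathbf x]=\langle\theta,\mathbf x\rangle,\qquad\mathrm{Var}[y\mid\mathbf x]=\tfrac23-\|\theta\|^2.$$
With $\mathbf x\sim U$, Assumptions 1–3 hold and the distance is $\|\theta\|$.

Let the oracle refuse exactly the sets with $U(A')<e^{-k}$. This is allowed, since $\mathcal D^*(A)\le U(A')$. To answer any other query, interview independent points of $U(\cdot\mid A')$ until $(\mathbf x,y)\in A$.

Each interview succeeds with probability at least $1/6$. Stopping at $n=120t$ interviews thus errs with probability at most $1/20$. We pad shorter runs with uniform points. Each $q_\ell$ is a mixture of distributions bounded by $e^k2^{-d}$, so the depth is $k$. Lemma 3 completes the proof. ∎

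### D.2 Proof of Theorem 8: Correctness of `StratVerify`

Write $f_S=\langle\theta_S,\cdot\rangle$ and $\Delta=(\theta^*-\theta_S)/2$. Then
$$\|\Delta\|_1\le1,\qquad\mathbf b=\Sigma\Delta,\qquad\rho^2:=\langle\Delta,\mathbf b\rangle=\mathrm{dist}(f_S,f^*)^2/4.$$

**Implementing Line 5.** In Part 1, $r\langle\mathbf w,\mathbf x\rangle$ has mean $\langle\mathbf b,\mathbf w\rangle$ and second moment at most $2\|\mathbf w\|^2\le1$.

In Part 2, split the support of $\mathbf w$ greedily into groups, closing a group once its squared norm reaches $1/8$. Since $|w_j|\le1/4$ and $\|\mathbf w\|^2\le k/8$, there are at most $k$ groups, each of squared norm at most $1/4$. For a group $K$, let
$$\varphi_K(\mathbf x)=\tfrac12\,\mathrm{Im}\prod_{j\in K}(1+2\mathrm i\,w_jx_j).$$
This function is odd, is bounded by $\frac12e^{1/2}<1$, and satisfies $\mathbb E_U[\varphi_Kx_j]=w_j$ for $j\in K$.

Fix an index $j_K\in K$. For each estimate, draw fresh independent $\tau_K$ uniformly from $[-1,1]$, and query the stratum
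$$\{\varphi_K(\mathbf x)>\tau_Kx_{j_K}\text{ for all }K\}.$$
By oddness, almost surely each condition holds for exactly half of the values of $\mathbf x_K$. So the stratum has mass at least $2^{-k}$. Averaged over the $\tau_K$, the returned $\mathbf x$ has density $\prod_K(1+\varphi_K)$ with respect to $U$, and hence mean $\mathbf w$. By Assumption 3, $r$ has mean $\langle\Delta,\mathbf w\rangle=\langle\mathbf b,\mathbf w\rangle$.

In both parts, the average in Line 6 is within $5/\sqrt n$ of $\langle\mathbf b,\mathbf w\rangle$ with probability at least $24/25$.

**Distance zero.** Here $\mathbf b=0$. Hoeffding's inequality gives $\mathbb E\psi(\hat b_j)^2\le4e^{-n\lambda^2/2}/n$. Put $\nu=n\epsilon^4$ and $z=\epsilon^2\sqrt{d/k}$. Then
$$\mathbb E\|\mathbf w\|^2/k=O\big(z^2\nu^{-2}e^{-\nu/2048}\big).$$
We have $\nu\ge C\log(1+z)$, with $C$ as in Line 1. For $C\ge4096$, this gives $\nu e^{\nu/4096}\ge C(1+z)\log(1+z)\ge Cz$. So for large $C$, Line 4 rejects with probability at most $1/10$. The tester accepts with probability at least $2/3$.

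**Distance at least $\epsilon$.** Here $\rho\ge\epsilon/2$. For large $C$ we have $\epsilon\sqrt n\ge6000$, and so $h\ge\max\{\epsilon/2,\ 6/\sqrt n,\ 8\lambda\}$.

Let $g(\delta)$ be the expectation of $\psi$ at the average of $n$ independent signs of mean $\delta$. It is odd and nondecreasing. Let $\psi_0$ and $g_0$ be the versions with $\lambda=0$, and let $Y$ be the sum of $n-1$ of the signs divided by $n$. For $0\le\delta\le h/2$, Chebyshev's inequality gives
$$g_0'(\delta)=\tfrac n2\,\mathbb E\big[\psi_0(Y+\tfrac1n)-\psi_0(Y-\tfrac1n)\big]\ge\mathbb P\big(|Y|\le h-\tfrac1n\big)\ge\tfrac12.$$
Since $|\psi-\psi_0|\le\lambda$, we obtain $g(\delta)\ge\frac14\min\{\delta,h/2\}$ for all $\delta\ge4\lambda$.

Let $\mathbf b'$ keep the coordinates of $\mathbf b$ of modulus at least $4\lambda$. Then $\langle\Delta,\mathbf b'\rangle\ge\rho^2-4\lambda\ge\rho^2/2$. Regularity gives $\|\Delta\|\le\sqrt2\rho$, so $\|\mathbf b'\|\ge\rho/3$. Hence $Z=\sum_jb_j\psi(\hat b_j)$ satisfies
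$$\mathbb EZ\ge\tfrac14\sum_j|b'_j|\min\{|b'_j|,h/2\}\ge\tfrac14\|\mathbf b'\|\min\{\|\mathbf b'\|,h/2\}\ge\rho\epsilon/72.$$

Given the other samples, $Z$ is an affine function of one rounded vector $\mathbf v\in\{\pm1\}^d$, with $j$-th coefficient at most $|b_j|/n$ in modulus. Also $\mathbb E\,\mathbf v\mathbf v^\top\preceq\Sigma+\mathbb I_d\preceq3\mathbb I_d$. The Efron–Stein inequality gives $\mathrm{Var}\,Z\le3\|\mathbf b\|^2/n\le6\rho^2/n$.

By Chebyshev's inequality, $Z\ge\rho\epsilon/144\ge\epsilon^2/288$ with probability at least $0.99$. On this event $\langle\mathbf b,\mathbf w\rangle=Z/(4h)>10/\sqrt n$. So Line 4 or Line 6 rejects with probability at least $2/3$. ∎

### D.3 Proof of Theorem 9: Arbitrary Covariates

Keep the notation above, and let $\gamma=\epsilon^2/4$. If the distance is zero, then $\mathbb E[r\mid\mathbf x]=0$ almost surely. If it is at least $\epsilon$, then $\|\mathbf b\|_\infty\ge\langle\Delta,\mathbf b\rangle\ge\gamma$.

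**Screening.** Estimate $\mathbf b$ from $C\gamma^{-2}\log(d/(k\epsilon))$ independent samples. Let $T$ be the set of coordinates whose estimate has modulus at least $\gamma/2$. By Hoeffding's inequality, at distance zero we have $\mathbb E|T|\le k\epsilon/200$. At distance at least $\epsilon$, with probability at least $0.99$, the set $T$ contains some $j$ with $|b_j|\ge\gamma$.

If $k\le10\log(1/\gamma)$, then $k\epsilon\le2$, and it suffices to reject exactly when $T\ne\emptyset$. Otherwise, reject if $|T|>k$, and continue as follows if $|T|\le k$.

**Random cells.** Draw independent uniform thresholds $\tau_j\in[-1,1]$ for $j\in T$. They partition the covariates into at most $2^k$ cells. Select a cell by drawing one independent sample. It has mass below $e^{-k}$ with probability at most $(2/e)^k\le\gamma^3$. Let $Y=|\mathbb E[r\mid\text{cell}]|$ if the cell has mass at least $e^{-k}$, and $Y=0$ otherwise.

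At distance zero, every cell has mean residual zero. Suppose instead that $j\in T$ and $|b_j|\ge\gamma$. The function $\mathrm{sign}(x_j-\tau_j)$ is constant on cells, and its average over $\tau_j$ is $x_j$. Therefore
$$\mathbb EY\ge\mathbb E_\tau\big|\mathbb E[r\,\mathrm{sign}(x_j-\tau_j)]\big|-\gamma^3\ge|b_j|-\gamma^3\ge3\gamma/4.$$
Let $\gamma_i=2^i\gamma/4$, for those $i\ge0$ with $\gamma_i\le1$. From $Y\le\gamma_0+\sum_i\gamma_i\mathbf 1\{Y\ge\gamma_i\}$ we get $\sum_i2^i\,\mathbb P(Y\ge\gamma_i)\ge2$. So some level $i$ has $\mathbb P(Y\ge\gamma_i)\ge2^{-i}(i+1)^{-2}$.

**The test.** At each level $i$, draw $5\cdot2^i(i+1)^2$ independent random cells. Estimate the mean of $r$ in each with $\lceil C(i+1)/\gamma_i^2\rceil$ conditional samples, discarding refused cells. Reject if some estimate at level $i$ exceeds $\gamma_i/2$ in modulus, and accept otherwise.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ every estimate at every level $i$ has error less than $\gamma_i/2$. In the far case, the level found above contains a cell with $Y\ge\gamma_i$ with probability at least $1-e^{-5}$. So the test is correct with probability at least $2/3$. This phase uses
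$$O\Big(\gamma^{-2}\sum_{i\ge0}2^{-i}(i+1)^3\Big)=O(\epsilon^{-4})$$
queries. ∎
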